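# TomoPIV meets Spatial Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many particles an efficient algorithm can reconstruct in Tomographic Particle Image Velocimetry (TomoPIV). In our model $\ell\ge3$ cameras view a randomly seeded light sheet along lattice directions that advance one voxel layer per step. Particle brightnesses follow a known finite distribution, and the number of ghost particles per true particle is fixed while the resolution grows. We prove that, in the limit of thin sheets, linear-time message passing has the smallest error rate of all estimators, at all but countably many seeding densities. It locates all but an arbitrarily small fraction of the particles up to the information-theoretic threshold. For three orthogonal cameras, identical particles, noiseless images and a sheet of $w$ layers, this threshold lies between $2.48/\sqrt w$ and $e/\sqrt w$ particles per pixel. The reason is that a light sheet is a spatially coupled code. The proof rests on a geometric sliding argument and uses no potential function.

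**AMS Subject Classifications:** 65F22, 68U10, 94A15

**Keywords:** TomoPIV, discrete tomography, ghost particles, message passing, threshold saturation

## 1 Introduction

### 1.1 TomoPIV

In TomoPIV [7], tracer particles in a flow are illuminated by a laser sheet and recorded by a few cameras. More particles give a finer velocity field. They also produce more *ghosts*, which are empty voxels all of whose lines of sight are lit.

Petra and Schnörr [16] examined this trade-off for three orthogonal views of a cube. They showed that worst-case recovery is limited to three particles, and they estimated the usable density from the size of the system left after deleting dark rays. The analysis was refined in [17, 18]. It gives one critical density at which the reduced system ceases to be overdetermined, and a larger, heuristic one based on Wendel's theorem.

These criteria describe linear programming. They leave open how dense a seeding the images determine at all, and whether an efficient method reaches that density. For the related problem of recovering a hypergraph from its graph projection, the critical exponent is known [3]. The reduced system is a planted hypergraph matching problem [1, 19], and for randomly wired versions of that problem message passing is predicted to stop short of the optimum [1].

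### 1.2 Spatial Coupling

Gaps of this kind can be closed by arranging the measurements in a long band, so that decoding starts at one end and advances as a front. This *threshold saturation* was proved for codes in [13, 14]; see [10] for multidimensional coupling. It was carried over to compressed sensing in [12, 11, 5] and to group testing in [4]. These results concern designed random ensembles and rely on explicit recursions, area theorems or potentials. Message passing was applied to discrete tomography experimentally in [8].

A tomographic matrix is deterministic, has many short cycles, and leaves little room for design. We show that an ordinary light sheet already provides the coupling.

### 1.3 Stylized Problem

Fix $\ell\ge3$ distinct directions $v_i=(a_i,a_i',1)\in\mathbb Z^3$. A *ray* of camera $i$ is a line $j+\mathbb Zv_i$. The illuminated voxels form a finite set
$$V\subset\Sigma_w:=\mathbb Z^2\times\{0,\dots,w-1\}.$$
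We call the third coordinate the *height*.

Each voxel independently holds a Poisson number of particles with mean $p$. Each particle has an independent vector of brightnesses in the $\ell$ cameras, drawn from a fixed law $\mu$ on $\{1,\dots,M\}^\ell$ with marginals $\mu_i$. This allows for unequal particles and for fluctuations between cameras. Let $x_j\in\mathbb N_0^\ell$ be the sum of these vectors in voxel $j$.

A ray that crosses the whole sheet carries $q:=pw$ particles on average. Each ray $r$ of camera $i$ also receives a Poisson number of spurious *spots* with mean $\beta q$, where $\beta\ge0$ is fixed. Their brightnesses have law $\mu_i$ and sum $\nu_r$. We observe
$$b_r=\sum_{j\in r\cap V}x_{j,i}+\nu_r. \tag{1}$$
For *identical particles*, $\mu=\delta_{(1,\dots,1)}$, and $\beta=0$, this is the usual system $Ax=b$.

The task is to estimate $S=\{j:x_j\ne0\}$. With $k=p|V|$, the *error rate* of an estimate $\hat S$ is $\mathbb E|\hat S\triangle S|/k$. Its minimum over all estimators is denoted by $\operatorname{opt}(V,p)$ and is at most $1$.

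A *$\gamma$-sequence* is a sequence of pairs $(w,p)$ with
$$w\to\infty,\qquad wq^{\ell-1}=q^\ell/p\to\gamma\in(0,\infty). \tag{2}$$
For $\beta=0$, the parameter $\gamma$ is the number of ghosts per particle in the interior of the sheet.

Fix a convex body $\Omega\subset\mathbb R^3$ with the origin in its interior. The *sheet of aspect ratio $R$* is
$$V_R=(Rw\,\Omega)\cap\Sigma_w .$$
This includes the three orthogonal cameras of [16]. Illuminate the voxels of a centred cube with $0\le j_1+j_2+j_3<w$, and use the lattice coordinates $(j_2+2j_3,\ j_3,\ j_1+j_2+j_3)$. Reduction of $(j_1,j_2,j_3)$ modulo $w$ maps each full ray of this sheet bijectively onto a ray of the cube of side $w$. The sheet is therefore an unwrapped version of the system in [16].

### 1.4 Contribution and Organization

Our main result, Theorem 5.1, concerns model (1) in the limit (2), followed by $R\to\infty$. For all but countably many $\gamma$, the sum-product algorithm with $O(R)$ rounds comes within any prescribed $\varepsilon$ of the optimal error rate. There is also a single threshold $\gamma^*$. Below it the algorithm has arbitrarily small error rate, and above it no estimator does.

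For $\beta=0$ we bound $\gamma^*$ explicitly in Section 6. It grows exponentially in $\ell$, whereas the criteria of [17, 18] grow linearly. For four cameras and identical particles, the density we prove attainable is within 2% of a counting bound that holds for every geometry with the same ray length.

All these statements concern error rates, and we do not claim exact recovery. With three orthogonal cameras, the expected number of the ambiguous four-particle configurations of [16, Fig. 3] is already bounded away from zero under (2).

Section 2 defines the algorithm, and Section 3 shows that the reduced system is locally a tree. Section 4 contains the main idea: message passing in one sheet is at least as good as the optimal estimator in a slightly thicker one. The comparison is in the spirit of the sliding method for elliptic equations [2]. It also uses the device of revealing a few variables, known from [15] and used for estimation on amenable graphs in [6]. Sections 5 and 6 draw the consequences.

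### 1.5 Notation

Asymptotic notation refers to a $\gamma$-sequence unless stated otherwise. Thus $q\to0$, $p=\Theta(q^\ell)$ and $1/w=\Theta(q^{\ell-1})$. Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy and $I(\cdot\,;\cdot)$ for mutual information. A *source* is a particle or a spot.

After adding suitable integer multiples of the last two coordinates to the first, we may assume
$$0\le a_1<\dots<a_\ell=:a .$$
For an integer $L\ge1$ we define the box
$$Q_L(w)=\{0,\dots,Lw-1\}^2\times\{0,\dots,w-1\}.$$

## 2 Preliminaries

A ray is *lit* if $b_r>0$. A voxel is a *candidate* if all its rays are lit. Every other voxel is empty, compare [16, Prop. 2.1].

We run the sum-product algorithm on the candidates. Let $r_1,\dots,r_\ell$ be the rays through a candidate $j$, and let $r=r_i$. Let $Y_r$ be the total brightness of a Poisson number of sources with mean $p|r\cap V|+\beta q$ and brightness law $\mu_i$. Messages are supported on $\{0,\dots,b_r\}$ and are given by
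$$
\begin{aligned}
m^0_{r\to j}(y)&=\Pr(Y_r=b_r-y),\\
m^s_{j\to r}(y)&=\sum_{\xi:\,\xi_i=y}\Pr(x_j=\xi)\prod_{i'\ne i}m^s_{r_{i'}\to j}(\xi_{i'}),\\
m^{s+1}_{r\to j}(y)&=\sum_{(y_u)}\Pr\Big(\nu_r=b_r-y-\sum_uy_u\Big)\prod_um^s_{u\to r}(y_u),
\end{aligned}\tag{3}
$$
where $u$ runs over the other candidates on $r$.

After $t$ rounds, give the value $\xi$ the weight $\Pr(x_j=\xi)\prod_im^t_{r_i\to j}(\xi_i)$. Put $j$ into $\hat S_t$ if the nonzero values have more than half of the total weight. We write $\operatorname{bp}_t(V,p)$ for the error rate of $\hat S_t$.

*Remark 2.1.* The algorithm takes $O(|V|+tk)$ arithmetic operations on average. Indeed, with prefix and suffix convolutions along each ray, the work per candidate and round is polynomial in the readings of its rays. These readings are independent given $x_j$, so the expected work per voxel and round is $O(p+q^\ell)=O(p)$.

The analysis uses two auxiliary systems built from a finite set $U\subset\mathbb Z^3$. Both carry independent particles and spots, with readings as in (1).

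**Definition 2.1.** A *cover* of $U$ of degree $N$ has $N$ copies of each voxel and of each ray. Each incidence between a voxel and a ray is replaced by a perfect matching between their copies.

The set $U$ is its own cover of degree one. In any cover, two rays share at most one voxel.

**Definition 2.2.** The *unfolding* of $U$ at $j$ is the following tree.

- The root is a voxel node of level $0$ at position $j$.
- A voxel node of level $n$ has one child ray, of level $n+1$, for each camera other than that of its parent ray. The root has $\ell$ child rays. Each child ray lies on the corresponding line through the node's position.
- A ray of level $n$ has one child voxel node, of level $n$, for every point of $U$ on its line. This includes the position of its parent.

The parent voxel node of a ray is called its *apex*.

On the unfolding of $V$, recursion (3) computes the exact posterior of the root given the readings of all rays of level at most $t+1$. This is the usual computation on a tree: a non-candidate is known to be empty, so its subtree can be dropped. The decision rule of the algorithm is therefore the Bayes rule for these data.

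## 3 Local Structure of the Reduced System

In this section $t$ is fixed, $U\subset\Sigma_W$ is finite with $W=O(w)$, and the particle density is $p$. The mean number of spots on a ray may depend on its line and is $O(q)$. All estimates are uniform in $U$, in the root and in the cover.

Call a set of voxel nodes *closed* if it contains the root and all voxel ancestors of its members.

**Lemma 3.1.** *Fix $s$, and let $F$ be a closed set of $s+1$ voxel nodes of an unfolding. The probability that all of them are candidates is $O(pw^{-s})$. The probability that, in addition, some ray through $F$ carries two sources is $O(qpw^{-s})$.*

*Proof.* There are $\ell+s(\ell-1)$ rays through $F$. Let $F'$ be the set of occupied nodes of $F$. Let $J$ be the set of rays through $F$ that have a spot or an occupied child outside $F$. By independence, a given pair $(F',J)$ has probability $O(q^{\ell|F'|+|J|})$.

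If all the rays are lit, then
$$\ell|F'|+|J|\ge\ell+s(\ell-1),$$
which proves the first bound. If some ray carries two sources, then either this inequality is strict, or a member of $F'$ or $J$ accounts for two sources. Each case costs another factor $O(q)$. □

Suppose the root is a candidate. Let $T_0$ consist of the nodes of level at most $t$ that are joined to the root by a path of candidates. Let $T$ consist of $T_0$ and all occupied nodes on rays through $T_0$. The *picture* of the root records $T_0$ and $T$, their positions, and all sources on the rays through $T_0$.

A picture is *generic* if

1. the rays through $T$ lie on distinct lines, and
2. whenever three of these lines have a common point, the three rays pass through a common node of $T$.

Given a copy of the root in a cover, a generic picture can be copied into the cover in exactly one way, by following paths. By condition 1, the copy is injective and has no additional incidences. We say that the cover *has this picture* if the sources on the rays through $T_0$ are exactly those recorded, and the rays of level at most $t$ contain no candidates outside $T_0$. Different generic pictures give disjoint events.

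**Proposition 3.2.** *Let $j'$ be a copy of $j\in U$ in a cover of $U$. The cover and the unfolding at $j$ can be coupled so that, outside an event of probability $o(p)$, one of the following holds.*

*(a) Neither $j'$ nor the root is a candidate.*

*(b) They have the same generic picture, and no ray through $T_0$ carries two sources.*

*Proof.* We first discard exceptional pictures in the unfolding. There are $O(w^n)$ nodes of level $n$. Applying Lemma 3.1 to paths gives
$$\mathbb E\big[|T|;\ \text{the root is a candidate}\big]=O(p).$$
Hence $|T|>s_0$ has probability $O(p/s_0)$. In the same way, a ray with two sources has probability $O(qp)$.

A failure of genericity involves two or three rays. Their apexes and the ancestors of these form a closed set with $s\le3(t+1)$ non-root nodes. Such a set is specified by one of finitely many shapes and by $s$ integer step lengths, each of size $O(w)$.

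Choose a deepest apex $u$. It is not the root, since the rays do not all have the same apex. Fix all step lengths except the one leading to $u$. Varying this step translates the rays with apex $u$ in a direction different from their own, and it leaves the other rays fixed. There are three cases.

- Two parallel rays coincide. Only one of them has apex $u$, so this happens for at most one step length.
- Three distinct lines are concurrent and one has apex $u$. It must pass through the intersection of the other two, which happens for at most one step length.
- Three distinct lines are concurrent and two have apex $u$. Then $u$ lies on the third line. This happens for at most one step length, unless the third line is that of the parent ray of $u$. In that event either condition 1 fails, which is the first case, or all three rays pass through $u$.

Thus $O(w^{s-1})$ sets need to be considered for each shape. By Lemma 3.1, non-generic pictures have probability $O(p/w)$.

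Now fix a generic picture $\Pi$ with $|T|\le s_0$. Let $\pi$ be the probability that the nodes of $T$ hold the recorded particles and the rays through $T_0$ hold the recorded spots. Let $u$ run over the children outside $T$ of those rays through $T_0$ that have level at most $t$. Let $g_u$ be the probability that all child rays of $u$ are lit when $u$ is empty. Independence gives
$$\Pr\nolimits_{\rm tree}(\Pi)\le\pi\prod_u(1-g_u). \tag{4}$$

In the cover, condition on the recorded sources and on all other voxels of the rays through $T_0$ being empty. This event has probability $\pi(1-O(q))$. Consider a voxel $v\notin T$ on a ray of level at most $t$.

If $v$ lies on only one ray through $T$, its other rays contain no recorded source and meet only in $v$. It is then a candidate with conditional probability at most the corresponding $g_u$. Otherwise $v$ is one of at most $(\ell s_0)^2$ intersections of two rays through $T$. By condition 2 and $\ell\ge3$, some ray through $v$ avoids $T$, so $v$ is a candidate with conditional probability $O(q)$.

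Being a candidate is an increasing event in the remaining independent source counts. Harris' inequality [9] says that decreasing events are positively correlated under a product measure. Together with (4), it yields
$$\Pr\nolimits_{\rm cover}(\Pi)\ge(1-O(q))\Pr\nolimits_{\rm tree}(\Pi),$$
with a constant depending on $s_0$.

Finally, the probability that $j'$ is a candidate is at most the corresponding probability for the root, which is $O(p)$. The total variation distance between the two laws is therefore $O(p/s_0)+o(p)$. Since $s_0$ is arbitrary, the claim follows. □

**Lemma 3.3.** *For fixed $L$ and $t$, the error rate $\operatorname{bp}_t(Q_L(w),p)$ has the same limit $B_{L,t}(\gamma)$ along every $\gamma$-sequence.*

*Proof.* By Proposition 3.2, it suffices to treat the Bayes error in the unfolding, divided by $p$ and averaged over the position of the root. The relevant observation consists of the shape of $T_0$ with its readings, and the heights of its $s$ non-root nodes. By the preceding proof we may restrict to $s\le s_0$ and to readings at most $M$, at a cost of $O(1/s_0)+o(1)$. Finitely many shapes remain.

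Fix a shape, the heights, and values of $x$ on $T_0$. Write $\lambda_r=|r\cap Q_L(w)|/w$. The joint probability is a product of the following factors.

- An empty node contributes $1-o(1)$, and a node with value $\xi\ne0$ contributes $p\mu(\xi)+O(p^2)$.
- A ray whose reading is fully explained by $T_0$ contributes $1-o(1)$. If a part $y>0$ is unexplained, it contributes $q\beta\mu_i(y)+O(q^2)$, with $\beta+\lambda_r$ in place of $\beta$ at level $t+1$. If $y<0$, it contributes $0$.
- Each other child of a ray of level at most $t$ contributes $1-\frac\gamma w\prod_r(\beta+\lambda_r)+o(1/w)$, where $r$ runs over its child rays.

As in Lemma 3.1, the total power of $q$ is at least $\ell+s(\ell-1)$. After division by $pw^{-s}$, the product therefore converges uniformly to a bounded, piecewise continuous function of the positions divided by $w$. This function depends on the sequence only through $\gamma$.

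The contribution of an observation to the Bayes error is the smaller of two finite sums of such products. Summing over the heights and averaging over the root gives a convergent Riemann sum. □

## 4 Comparison with a Thicker Sheet

Fix $\eta\in(0,1]$, $\Lambda>0$ and an integer $L\ge1$. Along a $\gamma$-sequence, suppose that

- the first coordinates of $V\subset\Sigma_w$ lie in an interval of length $\Lambda w$;
- $W\ge(1+a\eta)w$ is an integer with $W/w\to1+a\eta$;
- $\tilde Q$ is an arbitrary cover of $Q=Q_L(W)$, of degree $N$.

Below, $C$ denotes constants that depend only on the directions, $\mu$ and $\beta$.

Extend $\tilde Q$ to a cover of a finite box $U\subset\Sigma_W$ that contains all points within $t+2$ ray steps of $Q$. Seed this cover with density $p$, and give each ray meeting $\tilde Q$ the spot mean $\beta pW$. In the *window problem*, only the rays meeting $\tilde Q$ are observed. For $j'\in\tilde Q$, let $\omega_{j'}$ be the smallest probability of error in deciding from these readings whether $j'$ is occupied.

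### 4.1 Sliding

**Proposition 4.1.** *Fix $t\ge C(\Lambda+L)/\eta$. If $j\in V$ and $j'\in\tilde Q$ have the same height, then*
$$\Pr(j\in\hat S_t\triangle S)\le\omega_{j'}+o(p),$$
*uniformly in $j$, $j'$ and the cover.*

*Proof.* Let $\mathcal T$ be the unfolding of $V$ at $j$, and let $\mathcal T'$ be the unfolding of $U$ at the position of $j'$.

*Step 1: a good rule on $\mathcal T'$.* In the cover of $U$, let the rays that miss $\tilde Q$ be observed too, but give them the larger spot mean $(\beta+1)pW$. Use the same spot means on $\mathcal T'$.

The readings determine the set $T_0$ of candidates reachable from $j'$ in at most $t$ steps through candidates. Reveal $x$ outside $T_0$ as well, and subtract its contribution to obtain residual readings $\tilde b_r$. The posterior of $x$ on $T_0$ is then proportional to
$$\prod_{u\in T_0}\Pr(x_u=\xi_u)\prod_{r\text{ through }T_0}\Pr\Big(\nu_r=\tilde b_r-\sum_{u\in r\cap T_0}\xi_{u,i(r)}\Big), \tag{5}$$
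where $i(r)$ is the camera of $r$. We have only added information, so the resulting Bayes rule errs with probability at most $\omega_{j'}$.

Apply the rule defined by (5) on $\mathcal T'$. By Proposition 3.2, it errs with probability at most $\omega_{j'}+o(p)$. It uses only
$$\text{the readings up to level }t+1\text{ and the voxel values at level }t+1. \tag{6}$$

*Step 2: an embedding with drift.* A voxel node of level $n$ in $\mathcal T$ is described by the cameras $i_1,\dots,i_n$ and the heights $z_1,\dots,z_n$ along its path. Put $K=\lfloor\eta w\rfloor$. For $n\le t$, map it to the node of $\mathcal T'$ with the same cameras and with heights
$$z_m+Ka_{i_m},\qquad m=1,\dots,n .$$
These heights lie in $\{0,\dots,W-1\}$. Map each child ray to the child ray of the same camera. This defines an injective, incidence-preserving map $\Phi$ on the voxel nodes up to level $t$ and the rays up to level $t+1$.

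A step along camera $i$ that raises the height by $z$ raises the first coordinate by $a_iz$. Put $a_{i_0}=0$. Relative to the respective roots, $\Phi$ therefore increases the first coordinate of a node of level $t$ by
$$K\sum_{m=1}^ta_{i_m}(a_{i_m}-a_{i_{m-1}})
=\frac K2\Big(a_{i_t}^2+\sum_{m=1}^t(a_{i_m}-a_{i_{m-1}})^2\Big)\ge\frac{K(t-1)}2. \tag{7}$$
The inequality holds because consecutive cameras are different.

The original node lies in $V$, so its image has first coordinate at least $K(t-1)/2-\Lambda w$. By the choice of $t$, this exceeds $(L+a)W$ for large $w$. Hence *the image of every ray of level $t+1$ misses $Q$*, and it has the larger spot mean.

*Step 3: simulation.* We construct the random system on $\mathcal T'$ from the one on $\mathcal T$.

Give $\Phi(u)$ the value $x_u$ for each voxel node $u$ of level at most $t$. Give all other voxel nodes fresh independent values. Transfer the spots of each ray $r$ of level at most $t+1$ to $\Phi(r)$. If $r$ has level $t+1$, also turn the particles in its children into spots of $\Phi(r)$, keeping their brightness in that camera. Among the rays considered, these particles affect only $r$.

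The number of transferred spots is Poisson. Its mean is $\beta pw$ up to level $t$, and at most $(\beta+1)pw$ at level $t+1$. By Step 2, it never exceeds the mean required on $\mathcal T'$. Add fresh spots to make up the difference, and use fresh spots on all remaining rays.

The resulting system has the correct law, and the two roots have the same value. The reading of $\Phi(r)$ is $b_r$ plus fresh contributions, and all other data in (6) are fresh. So (6) can be generated from the readings of $\mathcal T$ up to level $t+1$ and independent randomness.

The Bayes error for those readings is therefore at most $\omega_{j'}+o(p)$. Recursion (3) attains this error on $\mathcal T$, and Proposition 3.2 transfers the bound to $V$. □

### 4.2 Removing the Boundary

The window problem is harder than reconstruction in $\tilde Q$ alone, because outside particles disturb some rays. A slight increase in density compensates for this. Put $k_Q=pN|Q|$.

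**Proposition 4.2.**
$$\frac1{k_Q}\sum_{j\in\tilde Q}\omega_j\le\operatorname{opt}\big(\tilde Q,(1+\eta)p\big)+2\eta+\frac C{\sqrt{\eta L}}+o(1).$$

*Proof.* The observer adds artificial particles of density $\eta p$ and artificial spots of mean $\eta\beta pW$. This gives window readings $b^+$ of a volume $x^+$ of density $(1+\eta)p$.

Let $Z_r$ be the contribution to $b_r^+$ of the voxels outside $\tilde Q$. It can be nonzero on at most $CNLW^2$ observed rays. Since $0\le Z_r\le b_r^+$, we have
$$H(Z_r\mid b_r^+)\le\mathbb E\log(1+b_r^+)\le CpW .$$
Consequently $H(Z\mid b^+)\le Ck_Q/L$.

Order the voxels of $\tilde Q$, and let $\chi_j$ indicate that $j$ holds an artificial particle. Define
$$\mathcal F_j=\sigma(b^+,\chi_{<j}),\qquad \mathcal G_j=\sigma(b^+,\chi_{<j},Z).$$
By the chain rule,
$$\sum_jI(\chi_j;Z\mid\mathcal F_j)\le Ck_Q/L. \tag{8}$$

Let $\bar f_j$ and $\bar g_j$ be the conditional probabilities of $\chi_j=1$ given $\mathcal F_j$ and $\mathcal G_j$. Both have mean at most $\eta p$. Relative entropy dominates squared Hellinger distance, so the $j$-th term of (8) is at least $\mathbb E(\bar f_j^{1/2}-\bar g_j^{1/2})^2$. Cauchy–Schwarz now gives
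$$\sum_j\mathbb E|\bar f_j-\bar g_j|\le\big(Ck_Q/L\big)^{1/2}(4\eta k_Q)^{1/2}.$$

Let $f_j$ and $g_j$ be the corresponding conditional probabilities of $x_j^+\ne0$. Given all sources, each particle is artificial independently with probability $\rho=\eta/(1+\eta)$. A voxel holds two or more particles with probability $O(p^2)$. Hence $\bar f_j-\rho f_j$ and $\bar g_j-\rho g_j$ have mean absolute value $O(p^2)$, and
$$\sum_j\mathbb E|f_j-g_j|\le k_Q\big(C/\sqrt{\eta L}+o(1)\big).$$

Declare $j$ occupied if $f_j>1/2$. As a decision about $x_j^+$, this errs with probability at most
$$\mathbb E\min(g_j,1-g_j)+2\,\mathbb E|f_j-g_j|.$$
The readings $b^+-Z$ of the isolated system $\tilde Q$ are $\mathcal G_j$-measurable. The first terms therefore sum to at most $(1+\eta)k_Q\operatorname{opt}(\tilde Q,(1+\eta)p)$. Finally, the supports of $x$ and $x^+$ differ in at most $\eta k_Q$ voxels of $\tilde Q$ on average. □

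**Theorem 4.3.** *Under the assumptions of this section, suppose that $V$ has at most $n$ voxels at each height. For every fixed $t\ge C(\Lambda+L)/\eta$,*
$$\mathbb E|\hat S_t\triangle S|\le pwn\Big(\operatorname{opt}\big(\tilde Q,(1+\eta)p\big)+C\eta+\frac C{\sqrt{\eta L}}+o(1)\Big). \tag{9}$$

*Proof.* Average Proposition 4.1 over all $j'$ of the same height as $j$, and sum over $j\in V$. This bounds the left side by $pWn\,k_Q^{-1}\sum_{j'}\omega_{j'}+o(pwn)$. Now use Proposition 4.2, $W/w\to1+a\eta$ and $\operatorname{opt}\le1$. □

The pairs $(W,(1+\eta)p)$ form a $\gamma^{(\eta)}$-sequence, where
$$\gamma^{(\eta)}:=\gamma(1+a\eta)^\ell(1+\eta)^{\ell-1}.$$
This tends to $\gamma$ as $\eta\to0$.

## 5 Optimal Reconstruction

**Theorem 5.1.** *Fix $\ell\ge3$ directions, $\mu$ and $\beta$ as in Section 1.3. There are a function $\mathcal E:(0,\infty)\to[0,1]$, continuous outside a countable set, and a threshold $\gamma^*\in[0,\infty]$ such that the following hold for every $\Omega$, every $\varepsilon>0$ and every $\gamma$-sequence.*

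*(a) For every sufficiently large fixed $R$,*
$$\liminf\operatorname{opt}(V_R,p)\ge\mathcal E(\gamma)-\varepsilon .$$

*(b) If $\mathcal E$ is continuous at $\gamma$, there is a constant $c$ such that, for every sufficiently large fixed $R$ and every fixed $t\ge cR$,*
$$\limsup\operatorname{bp}_t(V_R,p)\le\mathcal E(\gamma)+\varepsilon .$$

*(c) If $\gamma>\gamma^*$, then $\mathcal E(\gamma)>0$. If $\gamma<\gamma^*$, then $\mathcal E(\gamma)=0$, and for every $R>0$ and every sufficiently large fixed $t$,*
$$\limsup\operatorname{bp}_t(V_R,p)\le\varepsilon .$$

*Proof.* Let $\mathcal E_L(\gamma)$ be the infimum of $\liminf\operatorname{opt}(Q_L(w),p)$ over all $\gamma$-sequences. With $B_{L,t}$ from Lemma 3.3, put
$$\mathcal E(\gamma)=\liminf_{L\to\infty}\mathcal E_L(\gamma),\qquad B(\gamma)=\limsup_{L\to\infty}\,\inf_tB_{L,t}(\gamma).$$

For $p<p'$, an observer can add artificial sources to reach density $p'$, estimate the support, and delete the artificial particles from the estimate. Thus
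$$p\operatorname{opt}(V,p)\le p'\operatorname{opt}(V,p')+pp'.$$
It follows that $\gamma^{1/(\ell-1)}\mathcal E(\gamma)$ is nondecreasing. In particular, $\mathcal E$ has at most countably many discontinuities. It vanishes below, and is positive above,
$$\gamma^*:=\sup\{\gamma:\mathcal E(\gamma)=0\},\qquad\sup\emptyset:=0 .$$

Next we claim that
$$B(\gamma)\le\mathcal E(\gamma^{(\eta)})+C\eta. \tag{10}$$
Take a $\gamma^{(\eta)}$-sequence $(W,p')$ along which $\operatorname{opt}(Q_L(W),p')$ converges to a value arbitrarily close to $\mathcal E_L(\gamma^{(\eta)})$. Put $w=\lfloor W/(1+a\eta)\rfloor$ and $p=p'/(1+\eta)$. Theorem 4.3 with $V=Q_{L'}(w)$, together with Lemma 3.3, gives
$$\inf_tB_{L',t}(\gamma)\le\mathcal E_L(\gamma^{(\eta)})+C\eta+C/\sqrt{\eta L}$$
for all $L$ and $L'$. Letting $L\to\infty$ and then $L'\to\infty$ proves (10).

(a) Choose $L$ with $\mathcal E_L(\gamma)\ge\mathcal E(\gamma)-\varepsilon/2$. For large $R$, the sheet $V_R$ contains disjoint translates of $Q_L(w)$ that cover all but a fraction $\varepsilon/2$ of its voxels. When estimating within one translate, reveal all particles outside it. This can only help, and it leaves exactly the problem on $Q_L(w)$. Summing over the translates proves (a).

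(b) By (10), applied at $\gamma^{(\eta)}$, and by continuity at $\gamma$, we can choose $\eta$ with
$$B(\gamma^{(\eta)})+C\eta\le\mathcal E(\gamma)+\varepsilon/4 .$$
Then choose $L$ with
$$\inf_tB_{L,t}(\gamma^{(\eta)})+C/\sqrt{\eta L}\le B(\gamma^{(\eta)})+\varepsilon/4 .$$
Apply Theorem 4.3 with $V=V_R$, $\Lambda=O(R)$ and $\tilde Q=Q_L(W)$. Since $\operatorname{opt}\le\operatorname{bp}_t$ for every $t$, the bracket in (9) is at most $\mathcal E(\gamma)+\varepsilon/2+o(1)$.

Let $n$ be the largest number of voxels of $V_R$ at one height. The cross-sectional area of $\Omega$ is positive and continuous at height $0$. Hence $\limsup wn/|V_R|$ tends to $1$ as $R\to\infty$, which proves (b).

(c) Only the last assertion remains. Every $\gamma<\gamma^*$ is a continuity point with $\mathcal E(\gamma)=0$, so the bracket in (9) can be made arbitrarily small as in (b). For any fixed $R>0$, the ratio $wn/|V_R|$ is bounded. □

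The next result covers the setting of [16], with unknown positive intensities and a perturbed matrix.

**Corollary 5.2.** *Let $\gamma^*_0$ be the threshold for identical particles and $\beta=0$, and let $\gamma<\gamma_0^*$. Draw $S\subset V_R$ as above. Let $b=\tilde Ax$, where $x\ge0$ is any vector with support $S$ and $\tilde A$ has arbitrary positive entries on the incidences of voxels and rays. Run (3) for identical particles on the readings $\mathbf 1[b_r>0]$. For every $\varepsilon>0$ and every sufficiently large fixed $t$, the error rate is at most $\varepsilon+o(1)$.*

*Proof.* The candidates depend only on $S$. The decision at $j$ agrees with the decision for identical particles unless a ray through $T_0$ carries two particles. By Proposition 3.2 this has probability $o(p)$. Now apply Theorem 5.1(c). □

## 6 Location of the Phase Transition

Throughout this section $\beta=0$. Let $\theta_\ell\in(0,1)$ solve $\theta=1-e^{-(\ell-1)\theta}$, and put
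$$\gamma_\ell=\frac1{(1-\theta_\ell)\,\theta_\ell^{\,\ell-2}},\qquad J(\mu)=\sum_iH(\mu_i)-H(\mu).$$
For identical particles $J(\mu)=0$.

### 6.1 Lower Bound

Theorem 4.3 allows an arbitrary cover. We may therefore count false solutions in a randomly wired system, and the conclusion transfers to the lattice.

**Proposition 6.1.** *Fix $L$ and $\gamma<\gamma_\ell$. Along every $\gamma$-sequence there are covers $\tilde Q$ of $Q_L(w)$ with $\operatorname{opt}(\tilde Q,p)\to0$.*

*Proof.* Take a cover of degree $N$ with independent uniform matchings. In this proof, $N\to\infty$ first and then $w\to\infty$. Put $k=pN|Q_L(w)|$ and $\kappa=\lceil(1+q)qN\rceil$.

With probability $1-o(1)$, at most $\kappa$ occupied voxels lie over each line, and at most $\sqrt q\,k$ occupied voxels share a ray with another one. The first statement is the law of large numbers. The second is Markov's inequality, since the mean is at most $\ell qk$. Condition on $S$ and the incidences of its voxels, and assume both statements.

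Let $\hat S$ be a largest set of candidates no two of which share a ray. Then
$$|S|-\sqrt q\,k\le|\hat S|\le|S| .$$
Put $G=\hat S\setminus S$ and $D=S\setminus\hat S$. Every ray through $G$ also passes through $D$.

Let $g_v$ count the elements of $G$ over a voxel $v$. Let $g_r$ and $n_r$ count the elements of $G$ and $D$ over a line $r$. Then
$$g_r\le n_r\le\kappa,\qquad\sum_r(n_r-g_r)\le\ell\sqrt q\,k .$$
There are only polynomially many such profiles in $N$. Fix one of them.

For each camera, the number of choices of $D$ is at most the product of $\binom\kappa{n_r}$ over its lines. We use the geometric mean of these $\ell$ bounds. There are at most $\prod_vN^{g_v}/g_v!$ choices of $G$. Exposing the incidences of $G$ one at a time bounds the expected number of admissible pairs $(D,G)$ by
$$\prod_r\binom\kappa{n_r}^{1/\ell}\ \prod_v\frac{N^{g_v}}{g_v!}\ \prod_r\binom{n_r}{g_r}\frac{g_r!}{(N-2\kappa)^{g_r}}. \tag{11}$$

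We have $\binom\kappa{n_r}\le\binom\kappa{g_r}\binom\kappa{n_r-g_r}$ and $\binom{n_r}{g_r}\le\binom\kappa{n_r-g_r}$. Since $\sum_r\kappa=O(k)$ and $\sum_r(n_r-g_r)=o(k)$, the product of the factors $\binom\kappa{n_r-g_r}$ is $e^{o(k)}$. Replacing $N-2\kappa$ by $N$ also costs $e^{o(k)}$.

Each line has at most $w$ voxels, so concavity gives
$$\sum_vg_v\log\frac{eN}{g_v}\le\frac1\ell\sum_rg_r\log\frac{eNw}{g_r}.$$
Put $\vartheta_r=g_r/\kappa$. By Stirling's formula, the logarithm of (11) is at most
$$\frac\kappa\ell\sum_r\Big(h(\vartheta_r)+\vartheta_r\log\frac{\gamma\,\vartheta_r^{\ell-1}}{e^{\ell-1}}\Big)+o(k). \tag{12}$$

The function $h(\theta)/\theta+(\ell-1)\log(\theta/e)$ has derivative
$$\frac{(\ell-1)\theta+\log(1-\theta)}{\theta^2}.$$
Its maximum is therefore attained at $\theta_\ell$, and it equals $-\log\gamma_\ell$. Since $\sum_rg_r=\ell|G|$, expression (12) is at most $|G|\log(\gamma/\gamma_\ell)+o(k)$.

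A union bound over profiles shows that $|G|/k\to0$ in probability, and hence $|D|/k\to0$ in probability. The bound $|\hat S\triangle S|\le2|S|$ always holds, so the expected error is $o(k)$. For each $(w,p)$, choose $N$ large enough and a cover whose error is at most the average. □

### 6.2 Upper Bound

**Proposition 6.2.** *Consider any geometry in which each voxel lies on one ray of each of $\ell$ cameras and two rays share at most one voxel. Suppose that rays contain $w$ voxels on average and at most $C_0w$. If (2) holds with $\gamma>e^{\ell-1+J(\mu)}$, then*
$$\operatorname{opt}\cdot\log\frac{e(2+C_0^\ell\gamma)}{\operatorname{opt}}\ \ge\ \log\gamma-(\ell-1)-J(\mu)-o(1).$$
*In particular, the optimal error rate is bounded away from zero.*

*Proof.* A Poisson variable with small mean $y$ has entropy $y\log(e/y)+O(y^2)$. By independence for $x$, and by subadditivity and concavity for $b$,
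$$H(x)=k\log\frac ep+kH(\mu)+o(k),\qquad H(b)\le\ell k\log\frac eq+k\sum_iH(\mu_i)+o(k).$$

Given $S$ and $b$, the value of an occupied voxel is determined unless it shares a ray with another occupied voxel. Hence $H(x\mid S,b)=O(qk)$, and
$$H(S\mid b)\ge k\big(\log\gamma-(\ell-1)-J(\mu)-o(1)\big).$$

A voxel is a candidate with probability at most $p+(C_0q)^\ell$, which is eventually at most $C_1p$ with $C_1=2+C_0^\ell\gamma$. The Bayes rule errs only at candidates. If it errs at $j$ with probability $\epsilon_j$, then
$$H(S\mid b)\le\sum_j\epsilon_j\log\frac{eC_1p}{\epsilon_j}\le k\operatorname{opt}\cdot\log\frac{eC_1}{\operatorname{opt}},$$
where the last step is concavity. □

### 6.3 Critical Densities

**Theorem 6.3.** *For $\beta=0$, the threshold of Theorem 5.1 satisfies*
$$\gamma_\ell\le\gamma^*\le e^{\ell-1+J(\mu)} .$$

*Proof.* Let $\gamma<\gamma_\ell$, and take $\eta$ so small that $\gamma^{(\eta)}<\gamma_\ell$. Apply Theorem 4.3 to boxes $V$, using the covers from Proposition 6.1. This gives $\mathcal E(\gamma)\le C\eta+C/\sqrt{\eta L}$. Letting $L\to\infty$ and then $\eta\to0$ yields $\mathcal E(\gamma)=0$.

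For the upper bound, note that the average ray length in $Q_L(w)$ is $(1-O(1/L))w$. If $\gamma>e^{\ell-1+J(\mu)}$, Proposition 6.2 therefore bounds $\mathcal E_L(\gamma)$ away from zero, uniformly for large $L$. □

For comparison, the reduced system has about $\ell k$ rows and $(1+\gamma)k$ columns. It is square at $\gamma=\ell-1$. The Wendel heuristic of [17, 18] allows twice as many columns as rows, which gives $\gamma=2\ell-1$. The table lists the resulting values of $q\,w^{1/(\ell-1)}$, the normalized number of particles per pixel.

| Cameras | Square reduced system | Wendel heuristic | Proved for message passing | Upper bound, identical particles |
|---|---|---|---|---|
| 3 | 1.414 | 2.236 | 2.485 | 2.718 |
| 4 | 1.442 | 1.913 | 2.668 | 2.718 |
| 6 | 1.380 | 1.615 | 2.714 | 2.718 |

The first two criteria were proposed for exact recovery, while the last two columns concern vanishing error rate. By Corollary 5.2, the densities proved for message passing require only the pattern of lit pixels.

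## 7 Conclusion and Further Work

In our model of a thin light sheet, the largest seeding density that the images determine is also reached by a linear-time algorithm. No random wiring or perturbation of the matrix is needed. The mechanism is identity (7): a little extra thickness allows every path of the computation tree to be pushed sideways at a uniform rate.

We have not determined $\gamma^*$ exactly, and we do not decide whether an efficient algorithm reaches the optimum in a fully illuminated cube. Our estimates also take the resolution to infinity at a fixed aspect ratio. Finite-size bounds, missed detections and particle images that cover several pixels are the next steps towards experimental use.
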